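\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathsf{H}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Acceleration of Distributed Gradient Play by the Communication
Network in Games with Bilinear Coupling}
\author{Claude}
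\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether estimating the opponents' actions over a network can make
gradient play faster than observing them. We consider the unmodified
distributed gradient play of Tatarenko and Nedi\'c in strongly monotone games
with nonlinear private costs and bilinear coupling along an interaction graph.
With full information, gradient play needs of order $\kappa^2$ iterations, where
$\kappa$ is the condition number. We show that the distributed procedure
improves on this order if and only if a margin $\gamma$, given by alternating
sums of hitting times of the mixing matrix, is nonnegative. If $\gamma>0$, it
needs $\Theta(\kappa)$ iterations, the order of extragradient methods, and it
converges in merely monotone games as well. Moreover, every connected
interaction graph on $n$ players with degrees at most $3n/8$ admits mixing
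weights with $\gamma>0$, on any communication graph that contains it. The weights
do not depend on the costs, and $3n/8$ cannot be replaced by $n/2$.
\end{abstract}

\section{Introduction}
In markets, power grids and other networked systems, the cost of an agent
often depends on actions that she cannot observe. A common way to reach a Nash
equilibrium is then to let every agent keep an estimate of the joint action,
average it with those of her neighbors, and take a gradient step in her own
coordinate. Analyses of this distributed gradient play regard the disagreement
between the estimates as an error, to be kept small by the choice of the step
size. This paper determines when the disagreement speeds the procedure up.

Let $\kappa$ be the ratio of the Lipschitz constant to the constant of strong
monotonicity. For a fixed network, the number of iterations that guarantees
halving the error is $O(\kappa^6)$ for the GRANE \cite{GRANE}, as evaluated in
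\cite{TN19}. Tatarenko and Nedi\'c \cite{TN19} obtain $O(\kappa^4)$ for the
distributed gradient play. The work \cite{BG20} covers constraints and
time-varying graphs, and \cite{BBG19} develops a proximal procedure. The paper
\cite{TN25} adds operator extrapolation and obtains $O(\kappa^2)$, the best
published order we know for procedures of this type. Interaction graphs are used
in \cite{SP17,END} to reduce the number of estimates that the players exchange.

With full information, gradient play needs of order $\kappa^2$ iterations and may
diverge in merely monotone games. The known remedy is anticipation. Methods of
extragradient type attain the order $\kappa$ \cite{NS11,MOP20}, and derivative
action stabilizes gradient dynamics \cite{SA05}. The closest mechanism to ours
is the Heavy Anchor of Gadjov and Pavel \cite{GP21}, who couple each action to
an additional low-pass filtered copy of it. All these works change the
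algorithm.

We keep the algorithm of \cite{TN19} as it is. Our starting point is that its
estimates already contain anticipation. When player $j$ moves, the estimates
held near $j$ run ahead of the network average, and those held far from $j$ lag
behind it. Every player thus evaluates her gradient at a different extrapolated
point, and some of the extrapolation coefficients are always negative. We find
the exact condition under which these coefficients improve on the order
$\kappa^2$ over all games on a given interaction graph. The strict form of the
condition gives the order $\kappa$. We then prove that it can be met by the
choice of weights on all connected graphs with degrees at most $3n/8$.

Section~\ref{sec:problem} describes the games, and Section~\ref{sec:main} states
the results. Sections~\ref{sec:proof}, \ref{sec:converse} and \ref{sec:design}
prove the rate, its converse, and the existence of weights.
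Section~\ref{sec:compare} compares the rate with earlier ones,
Section~\ref{sec:examples} works out examples, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and
$\Pi=I-\frac1n\one\one^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and
Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. The entrywise
product is $A\circ B$, the conjugate transpose is $v^\He$, and $\ii=\sqrt{-1}$.
The diagonal matrix with diagonal $a$ is $\Diag(a)$. A matrix is \emph{supported
on} a graph if its off-diagonal entries vanish outside the edges. Paths and
cycles are simple, and their parity is that of their number of edges.

\section{Problem Formulation}\label{sec:problem}
There are $n$ players with actions $x_i\in\R$, and an undirected
\emph{interaction graph} $\cH$ on $[n]$ with at least one edge. The costs are
\begin{equation}\label{eq:cost}
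J_i(x)=f_i(x_i)+x_i\sum_{j\ne i}c_{ij}x_j,
\end{equation}
where $f_i$ is continuously differentiable and $[c_{ij}]$ is supported on $\cH$.
The numbers $c_{ij}$ and $c_{ji}$ need not be related. The aggregative example
and the simulated games of \cite{TN19} have this form. We call the game
\emph{quadratic} if all $f_i'$ are affine. The game mapping is
$\bF=(\nabla_1J_1,\dots,\nabla_nJ_n)^\top$, where $\nabla_i=\partial/\partial x_i$.

\begin{assumption}\label{as:mon}
For some $\mu\ge0$ and all $x,y\in\R^n$,
$\langle\bF(x)-\bF(y),x-y\rangle\ge\mu\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{as:lip}
Every $\nabla_iJ_i$ is $L$-Lipschitz on $\R^n$, where $L>0$.
\end{assumption}

The Nash equilibria are then the zeros of $\bF$. If $\mu>0$, there is exactly
one, and we put $\kappa=L/\mu\ge1$. The players exchange messages over a
connected undirected \emph{communication graph} $\cG$, which may differ from
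$\cH$.

\begin{assumption}\label{as:W}
The mixing matrix $W$ is doubly stochastic, its off-diagonal entries are
positive exactly on the edges of $\cG$, and $\sigma=\|W\Pi\|_2<1$.
\end{assumption}

Symmetry of $W$ is not required. The fundamental matrix $Z=\sum_{k\ge0}W^k\Pi$
satisfies
\begin{equation}\label{eq:Z}
Z(I-W)=(I-W)Z=\Pi,\qquad Z\Pi=\Pi Z=Z,\qquad \|Z\|_2\le(1-\sigma)^{-1}.
\end{equation}
We define the matrix $\tau$ of \emph{leads} and, for an edge $e=\{i,j\}$, its
symmetrization by
\[
\tau_{ij}=nZ_{ij}-\tfrac12,\qquad \bar\tau_e=\tfrac12(\tau_{ij}+\tau_{ji}).
\]
If $T_{ij}$ is the mean time for the Markov chain $W$ to hit $j$ from $i$, then
$nZ_{ij}=\frac1n\sum_kT_{kj}-T_{ij}$ \cite[Ch.~2]{AF}. Thus $\tau_{ij}$ measures
how much closer $i$ is to $j$ than an average player is.

\begin{definition}\label{def:margin}
The leads are \emph{balanced} on $\cH$ if
\begin{itemize}
\item[(B1)] the sum of $\tau_{ij}-\tau_{ji}$ around every cycle of $\cH$ is zero;
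\item[(B2)] the alternating sum of $\bar\tau_e$ around every even cycle of $\cH$
is zero.
\end{itemize}
In this case the \emph{margin} is
\[
\gamma=\gamma(W,\cH)=\min\big(\bar\tau_{e_1}-\bar\tau_{e_2}+\bar\tau_{e_3}-\dots
+\bar\tau_{e_{2k-1}}\big),
\]
where the minimum is over the odd paths $e_1,\dots,e_{2k-1}$ of $\cH$, including
single edges. If the leads are not balanced, we set $\gamma=-\infty$.
\end{definition}

\begin{remark}\label{rem:additive}
Suppose that $\tau_{ij}=\tau_{ji}=p_i+p_j$ on the edges of $\cH$. Then the leads
are balanced, and an odd path from $a$ to $b$ has the alternating sum $p_a+p_b$.
Hence $\gamma>0$ if all $p_i>0$.
\end{remark}

\section{Accelerated Nash Equilibria Learning in Distributed Settings}
\label{sec:main}
Row $i$ of the matrix $\bx\in\R^{n\times n}$ is player $i$'s estimate $x_{(i)}$
of the joint action. The diagonal of $\bx$ is the actual joint action $x$. The
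distributed gradient play of \cite{TN19} is
\begin{equation}\label{eq:alg}
\bx^{t+1}=W\bx^t-\alpha\Diag\big(\nabla_1J_1(x^t_{(1)}),\dots,
\nabla_nJ_n(x^t_{(n)})\big),
\end{equation}
with an arbitrary $\bx^0$. A Nash equilibrium $x^*$ gives the fixed point
$\bx^*=\one(x^*)^\top$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:mon}--\ref{as:W} hold and let $\gamma\ge0$. There is a
number $K$, bounded by a universal polynomial in $n/(1-\sigma)$, with the
following properties.

(a) If $\mu>0$ and $0<\alpha\le\max\{\gamma,\kappa^{-1/2}\}/(KL)$, then
\[
\|\bx^t-\bx^*\|^2\le Ke^{-\alpha\mu t/K}\|\bx^0-\bx^*\|^2 .
\]

(b) If $\mu=0$, $\gamma>0$, a Nash equilibrium $x^*$ exists, and
$0<\alpha\le\gamma/(KL)$, then all estimates converge to a common Nash
equilibrium, and
\[
\|\bF(x^t)\|^2\le\frac{K\|\bx^0-\bx^*\|^2}{\gamma\alpha^2(t+1)} .
\]
In quadratic games this convergence is geometric.
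\end{theorem}

To state the converse, fix $W$ and $\cH$ and consider the best worst-case
convergence factor
\[
q(\kappa)=\inf_{\alpha>0}\ \sup\ \limsup_{t\to\infty}\|\bx^t-\bx^*\|^{1/t}.
\]
The supremum is over all $\bx^0$ and all games \eqref{eq:cost} on $\cH$ that
satisfy Assumptions~\ref{as:mon} and \ref{as:lip} with given $L$ and
$\mu=L/\kappa$.

\begin{theorem}\label{th:converse}
Let Assumption~\ref{as:W} hold. As $\kappa\to\infty$, with constants depending
on $W$ and $\cH$,
\[
1-q(\kappa)\quad\text{is}\quad
\begin{cases}
\Theta(\kappa^{-1}) & \text{if }\gamma>0,\\
\Omega(\kappa^{-3/2}) & \text{if }\gamma=0,\\
\text{at most }O(\kappa^{-2}) & \text{if }\gamma<0.
\end{cases}
\]
If $\gamma<0$, there is also a monotone quadratic game on $\cH$ with a unique
Nash equilibrium in which \eqref{eq:alg} has unbounded trajectories for every
sufficiently small $\alpha>0$.
\end{theorem}

On a graph with many even cycles, (B2) imposes many equations on $W$.
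Nevertheless, they can be solved with a positive margin unless some degree is
very large.

\begin{theorem}\label{th:design}
(a) Let $\cH$ be connected with all degrees at most $3n/8$, and let $\cG$ be any
graph on $[n]$ containing $\cH$, for example $\cH$ itself. Then there is a
symmetric $W$ satisfying Assumption~\ref{as:W} with $\gamma(W,\cH)>0$.

(b) If $\cH$ contains all edges between a nonempty proper subset of $[n]$ and
its complement, then $\gamma(W,\cH)<0$ for all $\cG$ and $W$. This applies to the
complete bipartite graph with degrees $n/2$.
\end{theorem}

Deleting edges of $\cH$ cannot decrease the margin, so the weights in (a) also
serve every subgraph of $\cH$.

\section{Proof of Main Result}\label{sec:proof}
In this section $\gamma\ge0$. We divide the costs by $L$ and multiply $\alpha$
by $L$, so that $L=1$, and we put $h=\alpha/n$. The letter $C$ denotes numbers
that are at least $1$, are bounded by universal polynomials in $n/(1-\sigma)$,
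and may change from line to line. By \eqref{eq:Z}, $|\tau_{ij}|\le C$ and
$\gamma\le C$.

The first four lemmata show that the leads damp every rotation that a game on
$\cH$ can produce. Recall that the \emph{blocks} of $\cH$ are its maximal
2-connected subgraphs and its bridges. They partition the edges, there are fewer
than $n$ of them, and the incidence graph between blocks and vertices is a forest
\cite{Diestel}. The first lemma is proved in the Appendix.

\begin{lemma}\label{lem:blocks}
In a non-bipartite block, any two distinct vertices are joined by paths of both
parities. For every block $B$ there are numbers $p^B_j$ with $|p^B_j|\le C$ and
$\bar\tau_{\{j,k\}}=p^B_j+p^B_k$ on the edges of $B$.
\end{lemma}

Call a real array $(\xi^B_j)$, indexed by the blocks $B$ and the vertices
$j\in B$, \emph{admissible} if
\begin{itemize}
\item for bipartite $B$, the sums of $\xi^B_j$ over the two sides of $B$ are equal;
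\item for non-bipartite $B$, $|\xi^B_j|\le\sum_{k\ne j}|\xi^B_k|$ for all $j\in B$.
\end{itemize}

\begin{lemma}\label{lem:paths}
Let $\xi$ be admissible and $s_j=\sum_{B\ni j}\xi^B_j$. Then
\[
2\sum_{B}\sum_{j\in B}p^B_j\xi^B_j\ \ge\ \gamma\sum_js_j-C\sum_j\max\{-s_j,0\}.
\]
\end{lemma}

\begin{proof}
For each sign pattern, the admissible arrays form a rational polyhedral cone.
By continuity and homogeneity, we may assume that all entries are even integers.
Place $|\xi^B_j|$ tokens at $(B,j)$, each with the sign of $\xi^B_j$.

A \emph{signed path} is a path whose edges carry alternating signs. Its value
is the signed sum of the $\bar\tau_e$, and each of its two ends has the sign of
the edge at that end. A signed path inside $B$ with ends $j,k$ of signs
$\epsilon_j,\epsilon_k$ has the value $\epsilon_jp^B_j+\epsilon_kp^B_k$.

We pair the tokens of each block so that every pair forms the two ends of a
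signed path in that block. In a non-bipartite block, list the $2M$ tokens vertex
by vertex and pair token $l$ with token $l+M$. No vertex holds more than $M$
tokens, so partners lie at distinct vertices. Lemma~\ref{lem:blocks} gives a
path of the required parity. In a bipartite block, put the positive tokens of
the first side and the negative tokens of the second side into one class, and
the remaining tokens into another. The classes have equal size, and we pair
across them. Partners of equal sign lie on opposite sides, and partners of
opposite sign lie at distinct vertices of the same side. So any connecting path
in the block has the required parity. The values of all these signed paths sum
to $\sum p^B_j\xi^B_j$.

Next, at each vertex $j$, glue positive ends to negative ends until only $|s_j|$
ends remain, all with the sign of $s_j$. Glued ends belong to different blocks.
Hence a chain of glued paths traces a non-backtracking walk in the incidence
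forest. Such a walk does not close up, and two of its blocks share a vertex only
if they are consecutive, in which case they share only the gluing vertex.
Therefore each chain is a signed path of $\cH$.

At least $\frac12\sum_js_j$ of the resulting paths have two positive ends. These
are odd paths of value at least $\gamma\ge0$. There are at most
$\sum_j\max\{-s_j,0\}$ other paths, and each has value at least $-C$.
\end{proof}

We now show that an approximate eigenvector of a skew-symmetric matrix produces
an approximately admissible array. It is important that the constant does not
depend on the matrix.

\begin{lemma}\label{lem:skew}
For every real skew-symmetric $S$ supported on $\cH$, all $\lambda\in\R$ and all
$v\in\mathbb{C}^n$,
\[
\lambda\im\big(v^\He(S\circ\tau)v\big)\ \ge\ \gamma\lambda^2\|v\|^2
-C|\lambda|\,\|v\|\,\|Sv-\ii\lambda v\|.
\]
\end{lemma}

\begin{proof}
Replacing $(v,\lambda)$ by $(\bar v,-\lambda)$ changes neither side, so let
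$\lambda>0$. Put $r=Sv-\ii\lambda v$ and $\varepsilon=\|v\|\|r\|$. Let $S^B$ be
the part of $S$ on the edges of $B$, and define
$\zeta^B_j=\bar v_j(S^Bv)_j$ and $\xi^B_j=\im\zeta^B_j$. The numbers
$\psi_{jk}=S_{jk}\im(\bar v_jv_k)$ are symmetric in $j,k$, and $\xi^B_j$ is
their sum over the edges of $B$ at $j$. Thus
\begin{equation}\label{eq:form}
\im\big(v^\He(S\circ\tau)v\big)=2\sum_e\bar\tau_e\psi_e
=2\sum_B\sum_{j\in B}p^B_j\xi^B_j,
\end{equation}
and the admissibility condition holds in bipartite blocks. Moreover,
\begin{equation}\label{eq:flow}
\sum_{B\ni j}\zeta^B_j=\ii\lambda|v_j|^2+\bar v_jr_j,\qquad
\sum_{j\in B}\re\zeta^B_j=0 .
\end{equation}
Delete the edge $(B,j)$ from the incidence forest and sum the real parts in
\eqref{eq:flow} over the component of $B$. This gives
$|\re\zeta^B_j|\le\sum_k|v_kr_k|\le\varepsilon$.

Skew-symmetry also gives $\sum_jv_j(S^Bv)_j=0$, with no conjugation. The terms of
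this sum have the moduli $|\zeta^B_j|$. Hence
\[
|\xi^B_j|\le|\zeta^B_j|\le\sum_{k\ne j}|\zeta^B_k|
\le\sum_{k\ne j}|\xi^B_k|+n\varepsilon .
\]
So $\xi$ becomes admissible after the entry of largest modulus in each
non-bipartite block is shrunk by at most $n\varepsilon$. This changes
\eqref{eq:form} by at most $C\varepsilon$. By \eqref{eq:flow}, the new vertex
sums satisfy $\sum_j\big|s_j-\lambda|v_j|^2\big|\le(n^2+1)\varepsilon$.
Lemma~\ref{lem:paths} now shows that \eqref{eq:form} is at least
$\gamma\lambda\|v\|^2-C\varepsilon$.
\end{proof}

We transfer this inequality to the time domain by Parseval's identity, as in
the method of integral quadratic constraints \cite{MR97}. For
$y^0,\dots,y^N\in\R^n$ write
\begin{equation}\label{eq:md}
m^t=\tfrac12(y^t+y^{t+1}),\quad \delta^t=y^{t+1}-y^t,\quad
\cD^2=\sum_{t<N}\|\delta^t\|^2,\quad b^2=\|y^0\|^2+\|y^N\|^2 .
\end{equation}

\begin{lemma}\label{lem:time}
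Let $S$ be as in Lemma~\ref{lem:skew} with $\|S\|_2\le\sqrt n$, let $0<h\le1$,
and put $\cR^2=\sum_{t<N}\|Sm^t+\delta^t/h\|^2$. Then
\[
\sum_{t<N}\langle m^t,(S\circ\tau)\delta^t\rangle\ \ge\ \frac\gamma h\cD^2
-C\big(\cD+\sqrt h\,b\big)\big(\cR+b/\sqrt h\big).
\]
\end{lemma}

\begin{proof}
Extend the sequence to all integers by $y^{-k}=(1-h)^ky^0$ and
$y^{N+k}=(1-h)^ky^N$ for $k\ge1$. Put $r^t=Sm^t+\delta^t/h$. Over the new
indices, the sums of $\|m^t\|^2$, $\|\delta^t\|^2$ and $\|r^t\|^2$ are at most
$b^2/h$, $hb^2$ and $Cb^2/h$, respectively. In particular, the new terms change
the left-hand side by at most $Cb^2$.

Let $\hat y(\omega)=\sum_ty^te^{-\ii\omega t}$, and similarly for the other
sequences. For $|\omega|<\pi$ and $\lambda=-\frac2h\tan\frac\omega2$ we have
$\hat\delta=-\ii h\lambda\hat m$ and $\hat r=S\hat m-\ii\lambda\hat m$. By
Lemma~\ref{lem:skew},
\[
\re\big(\hat m^\He(S\circ\tau)\hat\delta\big)
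=h\lambda\im\big(\hat m^\He(S\circ\tau)\hat m\big)
\ge\frac\gamma h\|\hat\delta\|^2-C\|\hat\delta\|\|\hat r\| .
\]
Integrating over $\omega$ and applying Parseval's identity, the Cauchy--Schwarz
inequality and the bounds above gives the result.
\end{proof}

We turn to the algorithm. Let $a_{ii}$ be the infimum of $f_i''$ over the points
where it exists, and let $a_{ij}=c_{ij}$ for $i\ne j$. Since the coordinates can
be chosen independently, $A=[a_{ij}]$ is a limit of Jacobians of $\bF$. Hence its
rows have norm at most $1$, and $A=P+S$ with $P=P^\top\succeq\mu I$ and
$S=-S^\top$. Both $P$ and $S$ are supported on $\cH$ and have spectral norm at
most $\sqrt n$. The difference quotients of $s\mapsto f_i'(s)-a_{ii}s$ lie in
$[0,1]$.

Let $X^t$ be the difference of \emph{any two} trajectories of \eqref{eq:alg}.
Then
\begin{equation}\label{eq:diff}
X^{t+1}=WX^t-\alpha\Diag(g^t),\qquad g^t=(A\circ X^t)\one+\phi^t,\qquad
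X^t_{ii}\phi^t_i\ge(\phi^t_i)^2,
\end{equation}
and $\|g^t\|\le\|X^t\|$ by Assumption~\ref{as:lip}. As in \cite{TN19}, we
separate the average $y^t=\frac1n(X^t)^\top\one$ from the disagreement
$Y^t=\Pi X^t$. In the notation \eqref{eq:md},
\begin{equation}\label{eq:split}
\delta^t=-hg^t,\qquad Y^{t+1}=WY^t+n\Pi\Diag(\delta^t).
\end{equation}
Multiplying the second relation by $Z$ and using \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:Y}
Y^t=nZ\Diag(\delta^t)-Z(Y^{t+1}-Y^t).
\end{equation}
Therefore
\begin{equation}\label{eq:lead}
X^t=\one(m^t)^\top+E^t,\qquad
E^t=Y^t-\tfrac12\one(\delta^t)^\top=\tau\Diag(\delta^t)-Z(Y^{t+1}-Y^t).
\end{equation}
Up to a term that telescopes, player $i$ sees coordinate $j$ extrapolated by
$\tau_{ij}$ steps from the midpoint $m^t$.

\begin{lemma}\label{lem:energy}
Let $\cM^2=\sum_{t<N}\|m^t\|^2$. There is $C$ such that, for $h\le1/C$ and all
$N\ge1$,
\begin{equation}\label{eq:energy}
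\|y^N\|^2+h\mu\cM^2+\gamma\cD^2\le C\big(\|X^0\|^2+h\cD^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\cE=\cD+\|X^0\|$ and
$\cQ^2=\sum_{t<N}(\langle m^t,Pm^t\rangle+\|\phi^t\|^2)$. By \eqref{eq:split},
$\|Y^{t+1}\|\le\sigma\|Y^t\|+n\|\delta^t\|$. Hence
\begin{equation}\label{eq:YE}
\sum_{t\le N}\|Y^t\|^2+\sum_{t<N}\|E^t\|^2\le C\cE^2 .
\end{equation}
Let $u^t=(A\circ(ZY^t))\one$, so that $\|u^t\|\le C\|Y^t\|$. By \eqref{eq:diff}
and \eqref{eq:lead},
\[
g^t=(Am^t+\phi^t)+(P\circ\tau)\delta^t+(S\circ\tau)\delta^t-(u^{t+1}-u^t).
\]
We insert this into the identity
$(\|y^0\|^2-\|y^N\|^2)/(2h)=\sum_{t<N}\langle m^t,g^t\rangle$ and bound the four
sums from below.

First, $m^t_i=X^t_{ii}-E^t_{ii}$. So \eqref{eq:diff} and \eqref{eq:YE} give
\[
\sum\langle m^t,Am^t+\phi^t\rangle\ge\cQ^2-C\cE\cQ .
\]

Second, by (B1) there is $\pi\in\R^n$ with $|\pi_i|\le C$ and
$\tau_{ij}-\tau_{ji}=\pi_i-\pi_j$ on the edges of $\cH$. The matrix
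$V=P\circ\tau+P\Diag(\pi)$ is then symmetric, so the terms
$2\langle m^t,V\delta^t\rangle=\langle y^{t+1},Vy^{t+1}\rangle-\langle
y^t,Vy^t\rangle$ telescope. Since $\|Pm\|^2\le\sqrt n\langle m,Pm\rangle$,
\[
\sum\langle m^t,(P\circ\tau)\delta^t\rangle\ge-Cb^2-C\cQ\cD .
\]

Third, $Sm^t+\delta^t/h=-Pm^t-\phi^t-(A\circ E^t)\one$, so $\cR\le C(\cQ+\cE)$.
By Lemma~\ref{lem:time},
\[
\sum\langle m^t,(S\circ\tau)\delta^t\rangle\ge\frac\gamma h\cD^2
-C\big(\cE+\sqrt h\,b\big)\big(\cQ+\cE+b/\sqrt h\big).
\]

Fourth, summation by parts and \eqref{eq:YE} give
\[
-\sum\langle m^t,u^{t+1}-u^t\rangle
=\langle y^0,u^0\rangle-\langle y^N,u^N\rangle
+\tfrac12\sum\langle\delta^t,u^t+u^{t+1}\rangle\ge-Cb\cE-C\cE^2 .
\]

For $h\le1$ the product in the third bound dominates all other error terms.
Thus, for a fixed $C_0$ of the same type as $C$,
\[
\frac{\|y^0\|^2-\|y^N\|^2}{2h}\ge\cQ^2+\frac\gamma h\cD^2
-C_0\big(\cE+\sqrt h\,b\big)\big(\cQ+\cE+b/\sqrt h\big).
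\]
By Young's inequality, the subtracted term is at most
$\frac14(\cQ^2+\cE^2+b^2/h)+6C_0^2(\cE^2+hb^2)$. If $h\le1/(7C_0)$, the total
coefficient of $b^2$ here is at most $3/(8h)$. Consequently,
\[
\frac{\|y^N\|^2}{8h}+\frac34\cQ^2+\frac\gamma h\cD^2
\le\frac{7\|y^0\|^2}{8h}+7C_0^2\cE^2 .
\]
Since $\cQ^2\ge\mu\cM^2$, this implies \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
As $\gamma\le C$, the step sizes in the theorem satisfy $\alpha\le C/K$. So any
requirement of the form $\alpha\le1/C$ is met by enlarging $K$.

Let $\cX^2=\sum_{t<N}\|X^t\|^2$. We have $\cD\le h\cX$, while \eqref{eq:lead}
and \eqref{eq:YE} give $\cX\le C(\cM+\cD+\|X^0\|)$. Hence, for small $h$,
\begin{equation}\label{eq:X}
\cX\le C(\cM+\|X^0\|).
\end{equation}
We now absorb the term $Ch\cD^2$ in \eqref{eq:energy}. If $\alpha\le\gamma/K$, it
is at most $\frac12\gamma\cD^2$. If $\alpha\le\sqrt\mu/K$, then by \eqref{eq:X} it
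is at most $Ch^3(\cM^2+\|X^0\|^2)\le\frac12h\mu\cM^2+\|X^0\|^2$. In both cases,
\begin{equation}\label{eq:clean}
\|y^N\|^2+h\mu\cM^2+\gamma\cD^2\le C\|X^0\|^2 .
\end{equation}
By \eqref{eq:split},
$\|Y^N\|\le\|X^0\|+\frac{\alpha}{1-\sigma}\max_{t<N}\|X^t\|$. Together with
\eqref{eq:clean}, this yields
$\|X^N\|\le C\|X^0\|+\frac12\max_{t<N}\|X^t\|$. By induction, and since the two
trajectories can be restarted at any time,
\begin{equation}\label{eq:stable}
\|X^N\|\le C\|X^t\|\qquad\text{for all }N\ge t\ge0 .
\end{equation}

(a) Take $X^t=\bx^t-\bx^*$. Relations \eqref{eq:stable}, \eqref{eq:X} and
\eqref{eq:clean} give
\[
N\|X^N\|^2\le C\cX^2\le\frac{C}{\alpha\mu}\|X^0\|^2 .
\]
So the squared error halves in every $\lceil2C/(\alpha\mu)\rceil$ iterations, and
\eqref{eq:stable} controls it in between.

(b) Again take $X^t=\bx^t-\bx^*$, and let
$\Delta^t=\bx^{t+1}-\bx^t=\one(\delta^t)^\top+(Y^{t+1}-Y^t)$. By \eqref{eq:YE}
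and \eqref{eq:clean}, $\sum_{t\ge0}\|\Delta^t\|^2\le C\|X^0\|^2/\gamma$. The
sequence $\Delta^t$ is itself a difference of two trajectories, so
\eqref{eq:stable} applies to it. Therefore
\[
\|\Delta^N\|^2\le\frac{C\|X^0\|^2}{\gamma(N+1)} .
\]
The two summands of $\Delta^N$ are orthogonal. Hence
$\|g^N\|\le\|\Delta^N\|/h$, and $\|Y^N\|\le C\|\Delta^N\|$ by \eqref{eq:Y}. Since
$|\nabla_iJ_i(x^N)-g^N_i|\le\|x^N-x^N_{(i)}\|\le2\|Y^N\|$, the bound on
$\|\bF(x^N)\|$ follows.

The trajectory is bounded, $Y^t\to0$ and $\bF(x^t)\to0$. So it has a limit point
$\bx^\infty$ in the set $\mathcal{S}=\{\one x^\top:\bF(x)=0\}$. Applying
\eqref{eq:stable} to $\bx^t-\bx^\infty$ proves convergence.

If $\bF$ is affine, the distance from $x$ to its zero set is at most a constant
times $\|\bF(x)\|$. The bounds above, with $\bx^*\in\mathcal{S}$ nearest to
$\bx^0$, then show that $\mathrm{dist}(\bx^t,\mathcal{S})$ halves in a fixed
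number of iterations. Finally, \eqref{eq:stable} gives
$\|\bx^t-\bx^\infty\|\le C\,\mathrm{dist}(\bx^t,\mathcal{S})$.
\end{proof}

\begin{remark}
Approximate balance suffices for moderate $\kappa$. Suppose that $\tau$ is
entrywise within $\eta\le1$ of a matrix whose margin, computed as in
Definition~\ref{def:margin}, is $\gamma'>0$. Using that matrix in the second and
third bounds of Lemma~\ref{lem:energy} gives \eqref{eq:energy} with $\gamma'$ and
with the additional term
$Ch\eta\cM\cD\le\frac14h\mu\cM^2+C^2h\eta^2\cD^2/\mu$ on the right. Hence the
conclusion of Theorem~\ref{th:main}(a) holds for
$\alpha\le\gamma'/(KL(1+\eta^2\kappa))$, and $O(\kappa+\eta^2\kappa^2)$ iterations
halve the error.
\end{remark}

\section{Proof of the Converse Result}\label{sec:converse}
Each way in which $\gamma\ge0$ can fail gives a rotation that the leads amplify.

\begin{lemma}\label{lem:bad}
If $\gamma<0$, there is a real nonsingular $A_0$ supported on $\cH$, with
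$A_0+A_0^\top\succeq0$, that has a simple eigenvalue $\ii\lambda$, $\lambda>0$,
whose eigenvector $v$ satisfies $\im(v^\He(A_0\circ\tau)v)<0$.
\end{lemma}

\begin{proof}
We define $A_0$ and $v$ on a path or a cycle. On the other vertices, $A_0$ is the
identity and $v$ is zero.

Suppose that an odd path has a negative alternating sum, or that (B2) fails on
an even cycle. Choose alternating signs $\epsilon_e$ on this subgraph with
$\sum\epsilon_e\bar\tau_e<0$, positive on the end edges in the case of a path.
Put $\psi_e=\epsilon_e+\eta$, with $\eta\in(0,1)$ so small that
$\sum\psi_e\bar\tau_e<0$. The sums $\sum_{e\ni j}\psi_e$ are positive; let
$\rho_j$ be their square roots. Set $v_j=\rho_j$ on the first side of the
bipartition and $v_k=\ii\rho_k$ on the second. For an edge $e$ from $j$ on the
first side to $k$, set $(A_0)_{jk}=-(A_0)_{kj}=\psi_e/(\rho_j\rho_k)$. Then
\[
A_0v=\ii v,\qquad \im\big(v^\He(A_0\circ\tau)v\big)=2\sum\psi_e\bar\tau_e<0 .
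\]
On a path, $A_0$ is an irreducible skew-symmetric tridiagonal matrix of even
order, so its eigenvalues are simple and nonzero. On a cycle of length $2k$, its
off-diagonal block is a circulant with the singular values
$|1+\eta-(1-\eta)\omega|/(2\eta)$, where $\omega^k=1$. These exceed $1$ unless
$\omega=1$. So again $\ii$ is simple and $A_0$ is nonsingular.

Suppose now that (B1) fails on a cycle $1,\dots,\ell$, oriented so that
$c=\sum_j(\tau_{j,j+1}-\tau_{j+1,j})>0$, with indices modulo $\ell$. Define
$Ux=(x_2,\dots,x_\ell,-x_1)^\top$. This orthogonal matrix has the simple
eigenvalues $e^{\ii\vartheta}$, where $\vartheta$ runs over the odd multiples of
$\pi/\ell$. The vector $v_j=e^{\ii\pi j/\ell}$ corresponds to
$\vartheta=\pi/\ell$. For $M>0$ let
\[
A_0=\tfrac12(U-U^\top)+MP_0,\qquad P_0=\cos(\pi/\ell)I-\tfrac12(U+U^\top)\succeq0 .
\]
The eigenvalues $M(\cos(\pi/\ell)-\cos\vartheta)+\ii\sin\vartheta$ of $A_0$ are
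nonzero, and $\ii\sin(\pi/\ell)$ is simple. Since
$\im(v^\He(P_0\circ\tau)v)=-\frac c2\sin(\pi/\ell)<0$, a large $M$ gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
The lower bounds on $1-q(\kappa)$ follow from Theorem~\ref{th:main}(a). For the
upper bounds, put $h=\alpha/n$ and let $\kappa$ be large.

In the game $\bF(x)=ax$, the first column of $\bx^t$ is multiplied at each step
by $W-\alpha a\,e_1e_1^\top$, where $e_1$ is the first coordinate vector. If
$hL>2$ and $a=L$, the trace of this matrix is less than $-n$, so its spectral
radius exceeds $1$. Hence we may assume $hL\le2$. For $a=\mu$, the simple
eigenvalue $1$ of $W$ moves to $1-h\mu+O(h^2\mu^2)$. So the worst-case factor is
at least
\begin{equation}\label{eq:slow}
1-2h\mu\ge1-4/\kappa .
\end{equation}
This settles the case $\gamma>0$.

Let $\gamma<0$. Take $A_0,\lambda,v$ from Lemma~\ref{lem:bad}, scaled so that
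$\|A_0\|_2=\|v\|=1$, and put $\chi=v^\He(A_0\circ\tau)v$. Since
$v^\He(A_0+A_0^\top)v=0$, we have $(A_0+A_0^\top)v=0$. Thus $v^\He$ is also a
left eigenvector for $\ii\lambda$.

Consider the game $\bF(x)=Ax$ with $hA=\varepsilon A_\varepsilon$, where
$A_\varepsilon=A_0+\beta\varepsilon I$ and $\beta\ge0$ is fixed. For
$|z|>\sigma$ let $\Phi(z)=n(zI-W\Pi)^{-1}\Pi$, so that $\Phi(1)=nZ$. For
$y\ne0$, the nonzero matrix $X=\one y^\top+(z-1)\Phi(z)\Diag(y)$ satisfies
$(zI-W)X=n(z-1)\Diag(y)$. Hence $z$ is an eigenvalue of the linear iteration
\eqref{eq:alg} whenever $(z-1)y=-h(A\circ X)\one$. With $z=1-\varepsilon\zeta$
this equation reads
\[
\zeta y=\big[A_\varepsilon-\varepsilon\zeta\,A_\varepsilon\circ
\Phi(1-\varepsilon\zeta)\big]y .
\]
At $\varepsilon=0$ the bracket equals $A_0$ for every $\zeta$, and its simple
eigenvalue $\ii\lambda$ continues analytically in $(\varepsilon,\zeta)$. By the
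implicit function theorem and $nZ=\tau+\frac12\one\one^\top$, there is a
solution
\[
\zeta=\ii\lambda+\varepsilon\big(\beta-\ii\lambda\chi+\tfrac12\lambda^2\big)
+O(\varepsilon^2),\qquad\text{for which}\qquad
|z|^2=1-2\varepsilon^2(\beta+\lambda\im\chi)+O(\varepsilon^3).
\]
With $\beta=0$ and $\varepsilon=h$, this shows that the iteration is unstable in
the game $\bF(x)=A_0x$ for all small $\alpha$.

Now fix $\beta=-\frac12\lambda\im\chi>0$. Then $|z|>1$ for all $\varepsilon$ in
some interval $(0,\varepsilon_0]$. Given $h\le2/L$, choose
$\varepsilon=\sqrt{h\mu/\beta}$, which is at most $\varepsilon_0$ for large
$\kappa$. Then $A=\mu I+\sqrt{\mu/(\beta h)}\,A_0$. If $h\ge4\mu/(\beta L^2)$, then
$\|A\|_2\le\mu+L/2\le L$, so the iteration is unstable in a game of the class.
If $h<4\mu/(\beta L^2)$, the left-hand side of \eqref{eq:slow} is at least
$1-8/(\beta\kappa^2)$.
\end{proof}

\section{Existence of Accelerating Weights}\label{sec:design}
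Consider symmetric edge weights $w_{ij}\ge0$, $i\ne j$, whose positive entries
form a connected graph on $[n]$. Let $\Lambda$ be their Laplacian,
$d_i=\Lambda_{ii}$ the weighted degrees, and $G$ the pseudoinverse of $\Lambda$.
The effective resistances are $R_{ij}=G_{ii}+G_{jj}-2G_{ij}$. We use Foster's
theorem, $\sum_ew_eR_e=n-1$, and Rayleigh's principle that deleting edges cannot
decrease resistances \cite{LP}. For every nonconstant $f\in\R^n$ with mean
$\bar f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
G_{ii}\ge\frac{(f_i-\bar f)^2}{\langle f,\Lambda f\rangle},\qquad
R_{ij}\ge\frac{(f_i-f_j)^2}{\langle f,\Lambda f\rangle}.
\end{equation}
The diagonal of the identity $\Lambda G=\Pi$ reads
\begin{equation}\label{eq:diag}
1-d_iG_{ii}=\frac1n-\sum_{j\ne i}w_{ij}G_{ij}.
\end{equation}

We first find one edge on which $G$ is positive. For weighted trees, the related
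question of when $G$ has no positive off-diagonal entry is studied in
\cite{KN98}.

\begin{lemma}\label{lem:edge}
If every vertex has at most $3n/8$ edges of positive weight, then $G_{ij}>0$ for
some pair with $w_{ij}>0$.
\end{lemma}

\begin{proof}
Choose $i$ with the largest $d_i$ and rescale so that $d_i=1$. Let $\mathcal{N}$
be the set of its neighbors and $O=[n]\setminus(\mathcal{N}\cup\{i\})$, so that
$|O|\ge5n/8-1$. Suppose that $G_{ij}\le0$ for all $j\in\mathcal{N}$. Then
$G_{ii}\le1-1/n$ by \eqref{eq:diag}.

Let $f$ be column $i$ of $G$. The rows of $\Lambda G=\Pi$ indexed by $O$ give
$\Lambda_{OO}f_O\le-\frac1n\one$ entrywise. The matrix $\Lambda_{OO}$ is positive
definite with nonpositive off-diagonal entries, so its inverse is entrywise
nonnegative. Since the entries of $f$ sum to zero,
\[
G_{ii}\ge-\one^\top f_O\ge\frac1n\one^\top\Lambda_{OO}^{-1}\one
\ge\frac{|O|^2}{n\,\one^\top\Lambda_{OO}\one}.
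\]
Here $\one^\top\Lambda_{OO}\one$ is the total weight between $O$ and
$\mathcal{N}$, which is at most $\sum_{j\in\mathcal{N}}(d_j-w_{ij})\le3n/8-1$.
We obtain $(n-1)(3n/8-1)\ge(5n/8-1)^2$. But the right-hand side exceeds the
left-hand side by $n^2/64+n/8$.
\end{proof}

A fixed point argument now extends positivity from one edge to all edges, in the
additive form of Remark~\ref{rem:additive}. It is suggested by the approximation
$R_{ij}\approx1/d_i+1/d_j$, known for large well-connected graphs \cite{LRH14}.
We choose the weights so that a corrected version of it is exact on $\cH$.

\begin{proof}[Proof of Theorem~\ref{th:design}]
(a) Put $\nu_i=\min\{G_{ii},1/d_i\}>0$. We seek positive weights on $\cG$ and a
number $\theta<1$ such that
\begin{equation}\label{eq:goal}
R_{ij}=\theta(\nu_i+\nu_j)\qquad\text{on all edges of }\cH .
\end{equation}

\emph{Step 1: a regularized problem.} For small $\varepsilon>0$, give the weight
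$\varepsilon^2$ to each edge of $\cG$ outside $\cH$. Let the weights on $\cH$
range over the simplex
$\Sigma_\varepsilon=\{w:\ w_e\ge\varepsilon,\ \sum_{e\in\cH}w_e=1\}$. The ratios
$\rho_{ij}(w)=R_{ij}/(\nu_i+\nu_j)$ are continuous on $\Sigma_\varepsilon$. By
Brouwer's theorem, some $w^\varepsilon$ equals the projection of
$w^\varepsilon+\rho(w^\varepsilon)$ onto $\Sigma_\varepsilon$. It therefore
maximizes $\langle\rho(w^\varepsilon),\cdot\rangle$ over $\Sigma_\varepsilon$.
With $\theta_\varepsilon=\max_{e\in\cH}\rho_e(w^\varepsilon)$, this means
\begin{equation}\label{eq:kkt}
R_{ij}\le\theta_\varepsilon(\nu_i+\nu_j)\ \text{ on }\cH,\qquad
\text{with equality if }w^\varepsilon_{ij}>\varepsilon .
\end{equation}
All resistances are at most $n/\varepsilon$, so the edges outside $\cH$
contribute $o(1)$ to Foster's sum. Since $d_i\nu_i\le1$, we get
$\theta_\varepsilon\ge1-1/n-o(1)$. Pass to a sequence $\varepsilon\to0$ along
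which $w^\varepsilon\to w$.

\emph{Step 2: the limit is connected.} Otherwise, the positive entries of $w$
have a component with vertex set $V$, $2\le|V|<n$, and edge set $E_V$. Taking the
indicator of $V$ as $f$ in \eqref{eq:test} shows that $G_{ii}\to\infty$ for
$i\in V$, while $d_i$ has a positive limit. So eventually $\nu_i=1/d_i$ on $V$,
and equality holds in \eqref{eq:kkt} on $E_V$. By Rayleigh's principle and
Foster's theorem for $(V,E_V)$,
\[
|V|-1\ge\sum_{e\in E_V}w^\varepsilon_eR_e
=\theta_\varepsilon\sum_{\{i,j\}\in E_V}w^\varepsilon_{ij}
\Big(\frac1{d_i}+\frac1{d_j}\Big)\ge\Big(1-\frac1n\Big)|V|-o(1).
\]
This forces $|V|\ge n$, a contradiction.

Consequently $G$, $R$, $\nu$ and $\theta_\varepsilon$ converge. In the limit,
$R_{ij}\le\theta(\nu_i+\nu_j)$ on $\cH$, with equality where $w_{ij}>0$. Foster's
theorem becomes
\begin{equation}\label{eq:foster}
\theta\sum_id_i\nu_i=n-1 .
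\end{equation}

\emph{Step 3: $\theta<1$.} Suppose that $\theta\ge1$. Where $w_{ij}>0$,
\begin{equation}\label{eq:Gij}
2G_{ij}=G_{ii}+G_{jj}-\theta(\nu_i+\nu_j)\ge-(\theta-1)(\nu_i+\nu_j).
\end{equation}
By \eqref{eq:diag}, it follows that for every $i$
\[
1-d_i\nu_i=\max\{1-d_iG_{ii},0\}
\le\frac1n+\frac{\theta-1}2\sum_{j\ne i}w_{ij}(\nu_i+\nu_j).
\]
The left-hand sides sum to $n-\sum d_i\nu_i$, and the right-hand sides sum to
$1+(\theta-1)\sum d_i\nu_i$. By \eqref{eq:foster} these totals are equal, so
equality holds for every $i$. In particular $d_i\nu_i<1$, which means that
$\nu_i=G_{ii}$ for every $i$. Then \eqref{eq:Gij} is an equality, and
$G_{ij}\le0$ wherever $w_{ij}>0$. This contradicts Lemma~\ref{lem:edge}.

\emph{Step 4: no edge is lost.} Suppose that $w_{ij}=0$ on an edge of $\cH$. In
\eqref{eq:test} take $f_i=1/d_i$, $f_j=-1/d_j$ and $f=0$ elsewhere. This gives
$R_{ij}\ge1/d_i+1/d_j>\theta(\nu_i+\nu_j)$, a contradiction. Hence, for a small
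$\varepsilon$ in our sequence, $w^\varepsilon_e>\varepsilon$ on all of $\cH$ and
$\theta_\varepsilon<1$. By \eqref{eq:kkt}, these weights satisfy \eqref{eq:goal}.

Let $\Lambda$ be their Laplacian and $W=I-\eta\Lambda$. For small $\eta>0$,
Assumption~\ref{as:W} holds and $Z=G/\eta$. By \eqref{eq:goal},
$\tau_{ij}=p_i+p_j$ on $\cH$, where
\[
p_i=\frac n{2\eta}(G_{ii}-\theta\nu_i)-\frac14
\ge\frac{n(1-\theta)}{2\eta}G_{ii}-\frac14 .
\]
These numbers are positive for small $\eta$, and Remark~\ref{rem:additive} gives
$\gamma>0$.

(b) Let $x$ be the indicator of the subset $V$ and $\xi=Zx$. By \eqref{eq:Z},
$\langle x,Zx\rangle=\langle(I-W)\xi,\xi\rangle\ge0$. The rows and columns of $Z$
sum to zero, so $\sum_{i\in V,\,j\notin V}(Z_{ij}+Z_{ji})=-2\langle
x,Zx\rangle\le0$. Hence $\bar\tau_e\le-\frac12$ for some edge $e$ of $\cH$.
\end{proof}

\section{Comparison with Known Convergence Rates}\label{sec:compare}
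The table lists the number of iterations needed to halve the error, for a fixed
network and large $\kappa$.
\begin{center}
\begin{tabular}{ll}
\hline
GRANE \cite{GRANE}, as evaluated in \cite{TN19} & $O(\kappa^6)$\\
Procedure \eqref{eq:alg}, bound of \cite{TN19} & $O(\kappa^4)$\\
Distributed operator extrapolation \cite{TN25} & $O(\kappa^2)$\\
Gradient play with full information & $\Theta(\kappa^2)$\\
Procedure \eqref{eq:alg} with $\gamma<0$ (this paper) & $\Omega(\kappa^2)$\\
Procedure \eqref{eq:alg} with $\gamma>0$ (this paper) & $\Theta(\kappa)$\\
\hline
\end{tabular}
\end{center}
The lower bound for full information holds within the class \eqref{eq:cost} for
every $\cH$. Indeed, one edge suffices for a Jacobian with eigenvalues
$\mu\pm\ii\omega$, where $\mu^2+\omega^2=L^2$, and then
$|1-\alpha(\mu+\ii\omega)|^2\ge1-\kappa^{-2}$ for every $\alpha$. Thus, if
$\gamma>0$ and $\kappa$ is large, gradient play has a better worst-case rate with
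estimated actions than with observed ones.

The earlier bounds hold in greater generality. They allow nonlinear coupling
and need no condition on the margin, and \cite{TN25} allows constraints. Our
improvement concerns the dependence on $\kappa$; we have not optimized the
polynomial $K$. For the weights of Theorem~\ref{th:design}, the proof gives no
quantitative bound on $\gamma$ or $1-\sigma$.

\section{Examples}\label{sec:examples}
\emph{Rings.} Let $\cG$ be a ring with the weight $w\in(0,\frac12)$ on each edge.
For players at ring distance $k$, substitution in \eqref{eq:Z} verifies that
\[
\tau_{ij}=\frac{n^2-1-6k(n-k)}{12w}-\frac12 .
\]
If $\cH$ joins the players at distance $k$, the margin equals this number. For
$k=1$ it is $(n-1)(n-5)/(12w)-\frac12$. So a ring accelerates the games between
its neighbors exactly when $n\ge6$, which is also where
Theorem~\ref{th:design}(a) starts to apply. More generally, the margin is
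positive whenever $n\ge6k$. For $k\ge2$, no player then communicates directly
with anyone who affects her cost.

\emph{Complete graphs.} For $W=(1-w)I+\frac wn\one\one^\top$ with $0<w\le1$, we
have $Z=\Pi/w$ and $\tau_{ij}=-\frac1w-\frac12$ for $i\ne j$. The margin is
negative for every $\cH$. Replacing the ring above by exact averaging therefore
raises the order from $\kappa$ to at least $\kappa^2$, although it lowers
$\sigma$ to zero.

\emph{Trees.} If $\cH$ is a forest, balance is automatic, so a positive margin
survives small changes of $W$. Let $\cG=\cH$ be a tree with the weight $w$ on each
edge, and let $G$ be the pseudoinverse of its unweighted Laplacian. Every edge
has resistance $1$, and Remark~\ref{rem:additive} gives
\[
\gamma=\frac n{2w}\min_{a,b}\,(G_{aa}+G_{bb}-1)-\frac12,
\]
where $a,b$ range over the pairs at odd distance.

\section{Conclusion}\label{sec:conclusion}
In games with bilinear coupling, the sign of one margin, computed from the
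hitting times of the mixing matrix, decides whether distributed gradient play
improves on the order $\kappa^2$. A positive margin gives the order $\kappa$, and
it can be arranged by the choice of weights on every connected interaction graph
with degrees at most $3n/8$. We have not determined the exact order at
$\gamma=0$, or the best degree bound between $3n/8$ and $n/2$. Our proofs do not
cover nonlinear coupling or constrained action sets.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Take two distinct vertices and an odd cycle in any 2-connected non-bipartite
graph. By Menger's theorem, two disjoint and possibly trivial paths lead from
these vertices to the cycle and meet it only at their ends. The two arcs of the
cycle between these ends have different parities. This proves the first claim.

For a bridge $e$, give both ends the value $\bar\tau_e/2$. Any other block $B$
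can be built from any one of its cycles by successively adding ears, that is,
paths with new interior vertices between two distinct old vertices
\cite{Diestel}. All intermediate graphs are 2-connected. Start from an odd cycle
if $B$ has one. On the initial cycle, the equations
$p_j+p_k=\bar\tau_{\{j,k\}}$ are solvable: always if it is odd, and by (B2), with
one value set to zero, if it is even. In both cases
$|p_j|\le n\max_e|\bar\tau_e|$.

When an ear is added, define $p$ along it so that the equations hold on all its
edges except possibly the last. Close the ear to an even cycle by a path in the
previous graph. In the bipartite case any path will do, and otherwise the first
claim provides one. Around this cycle, both $\bar\tau_{\{j,k\}}$ and $p_j+p_k$
have the alternating sum zero, so they agree on the last edge too. Each new
vertex increases $\max_j|p_j|$ by at most $\max_e|\bar\tau_e|$. Hence
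$|p_j|\le2n\max_e|\bar\tau_e|\le C$.
\end{proof}

\end{document}
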